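# On the price of removing only a part of the error in nonparametric deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the error in a deconvolution problem is the sum of a known number $d\ge2$ of i.i.d. components, and that its law is known only through $N$ pure errors. We study the minimax squared $L_2$-risk of removing some of the components, but not all. The uncontaminated density has Sobolev smoothness $\beta$, and the modulus of the error characteristic function is at least a multiple of $(1+|\omega|)^{-\alpha}$. For complete removal, ignorance of the error law is known to cost $N^{-((\beta/\alpha)\wedge1)}$. We prove that for partial removal, in the absence of tail conditions, the exact cost is obtained by replacing $\alpha$ with $\alpha(1+1/(2d))$. Removing a part of the error can therefore be polynomially harder than removing all of it. We also find the exact exponents under logarithmic tail bounds, and the rate in both sample sizes when the characteristic function decays regularly. The upper bounds rest on a stability inequality for convolution roots whose exponential order is sharp.

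*Mathematics Subject Classification.* Primary 62G07; secondary 62G20, 42A38.

*Key words and phrases.* Partial deconvolution, optimal rates of convergence, convolution roots, Wiener algebra.

## 1. Introduction

Deconvolution with an estimated error density is well understood when the aim is to remove the whole error. Suppose that we have $n$ contaminated observations and $N$ pure errors, that the density of interest has Sobolev smoothness $\beta$, and that the error characteristic function decays like $|\omega|^{-\alpha}$. Neumann (1997) found the minimax rate
$$n^{-2\beta/(2\beta+2\alpha+1)}+N^{-((\beta/\alpha)\wedge1)}.\tag{1.1}$$
Later work treats general source conditions [Johannes (2009)], adaptation [Comte and Lacour (2011)] and quantiles [Dattner, Reiß and Trabs (2016)].

Before introducing the error sample, Neumann mentions a more modest response to a poorly known error, tried by Stefanski and Carroll (1990): remove only a fraction of it. The two ideas do not seem to have been combined. We ask whether partial deconvolution really needs less information about the error than full deconvolution. To give the word "fraction" a meaning we let the error density be a $d$-fold convolution, as it is in Neumann's simulations, and we leave $r$ of the $d$ components in the data.

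This requires a $d$-th root of the error characteristic function, so the closest earlier work concerns grouped data; see Linton and Whang (2002), Meister (2007) and Duval and Kappus (2017). Meister obtained minimax rates for positive characteristic functions, where the root is unambiguous. Duval and Kappus follow a continuous branch of the root of the empirical characteristic function. Under a bound on the second moment they attain the optimal rate up to a logarithm. Neumann's classes contain neither a symmetry nor a moment condition, and (1.1) needs none.

We show that in these classes the choice of the branch changes the exponent. The reason can be described informally. Let the characteristic function of one component have size $\gamma$ in some frequency band. If that of the whole error makes one extra turn around the origin inside a window of width $\delta$, then the root changes at the frequencies beyond the window. Such a turn uses probability mass of order $\gamma\log(1/\delta)$, so it can be hidden in any of $e^{c/\gamma}$ windows. Finding it requires $N\gamma^{2d}\gtrsim1/\gamma$, whereas full deconvolution only requires $N\gamma^{2d}\gtrsim1$.

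The main work is to prove that there is no better way to hide a turn. For this we establish a quantitative intermediate value theorem for the ratio of the moduli of two Fourier transforms. The idea that a bounded Wiener norm enforces an approximate intermediate value property is due to Green and Konyagin (2009); see also Sanders (2007). Their results concern real functions on $\mathbb Z/p\mathbb Z$. Our proof is different and uses the order structure of the line.

## 2. A regularization scheme for partial deconvolution

We observe two independent i.i.d. samples,
$$Y_j=X_j+\varepsilon_j,\quad j=1,\dots,n,\qquad\text{and}\qquad\varepsilon_j^*\sim f_\varepsilon,\quad j=1,\dots,N,\tag{2.1}$$
where $X_j\sim f_X$ and $\varepsilon_j\sim f_\varepsilon$ are independent. The error is distributed as $\eta_1+\dots+\eta_d$, where $d\ge2$ is known and the $\eta_i$ are i.i.d. with unknown density $f_\eta$. Their characteristic function $\varphi$ is assumed to have no zeros, so that $\varphi_\varepsilon=\varphi^d$ determines it. For fixed $r\in\{1,\dots,d-1\}$ we estimate the density $f_Z$ of
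$$Z=X+\eta_1+\dots+\eta_r,\qquad\varphi_Z=\varphi_X\varphi^r=\varphi_Y/\varphi^{d-r}.$$
We write $\tilde f(\omega)=\int e^{i\omega x}f(x)\,dx$, $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, and $|B|$ for the Lebesgue measure of a set $B$. The empirical characteristic functions of the samples are $\hat\varphi_Y$ and $\hat\varphi_\varepsilon$.

Without tail conditions $\hat\varphi_\varepsilon$ need not be uniformly close to $\varphi_\varepsilon$ on any fixed interval. It is, however, close outside a very small set. The following deterministic result shows that this suffices to identify the branch.

**Theorem 2.1.** *Let $\varphi,\psi$ be the characteristic functions of two laws that put mass at most $t$ outside $[-R,R]$. Suppose that $|\varphi|\ge\gamma>0$ on $I=[-\Omega,\Omega]$, and put*
$$B=\{\omega\in I:|\psi^d-\varphi^d|>|\varphi|^d/2\},\qquad S=\{\omega\in I:|\psi-\varphi|>|\varphi|/d\}.$$
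*Then, with $C$ depending only on $d$,*
$$|S|\le C(1+R\Omega)\,\gamma^{-5}e^{Ct/\gamma}\,|B|.$$
*In particular, taking $R=0$ and $t=1$, we have $|S|\le e^{C'/\gamma}|B|$ without any tail condition.*

The order $1/\gamma$ in the last exponent cannot be improved, as the proof of the lower bounds will show.

To keep track of the role of the tails, fix $A\ge1$ and $0\le q<1$, and let
$$\mathcal T_q=\{f_\eta\text{ density}:\ P(|\eta|>e^L)\le AL^{-q}\ \text{ for all }L\ge1\}.$$
The main case is $q=0$, where this is no restriction. Define
$$p=N^{1/(2d(1+q)+1-q)},\qquad\gamma_N=p^{-(1+q)},\qquad T=N^{\log N}.$$
Then $N\gamma_N^{2d}=p^{1-q}$, and $\gamma_N=N^{-1/(2d+1)}$ for $q=0$.

The estimator is built in three steps. First, choose a pilot $\check\varphi$ that minimizes
$$\|\psi^d-\hat\varphi_\varepsilon\|_{L_p[-T,T]}$$
to within $1/N$ among the Fourier transforms $\psi$ of members of $\mathcal T_q$. Taking the first suitable element of a countable $L_1$-dense subset makes the choice measurable. Second, let $\hat\varphi_\eta(\omega)$ be the $d$-th root of $\hat\varphi_\varepsilon(\omega)$ nearest to $\check\varphi(\omega)$, with a fixed rule for ties. Third, apply Neumann's threshold:
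$$\hat f_Z(x)=\frac1{2\pi}\int_{-h}^{h}e^{-i\omega x}\,\mathbf 1\big(|\hat\varphi_\varepsilon(\omega)|\ge N^{-1/2}\big)\,\frac{\hat\varphi_Y(\omega)}{\hat\varphi_\eta(\omega)^{d-r}}\,d\omega.\tag{2.2}$$
The pilot serves only to select the branch, and it uses no smoothness parameters. We make no claim about the cost of computing it.

**Theorem 2.2.** *There are constants $K,C,N_0$, depending only on $d,q,A$, with the following property. Let $N\ge N_0$, $f_Z\in L_2(\mathbb R)$ and $f_\eta\in\mathcal T_q$, with $\varphi$ free of zeros. Let $\Omega_N$ be the largest $\Omega\le T$ such that $|\varphi|\ge K\gamma_N$ on $[-\Omega,\Omega]$. Then, for all $n\ge1$ and $h>0$,*
$$E\|\hat f_Z-f_Z\|^2\le C\Big\{\int_{|\omega|>h\wedge\Omega_N}|\varphi_Z|^2+\frac1n\int_{-h}^h|\varphi|^{-2(d-r)}+\int|\varphi_Z|^2\min\{N^{-1}|\varphi_\varepsilon|^{-2},1\}+\frac1N\Big\}.$$

Compared with full deconvolution, the new feature is the loss of the frequencies beyond $\Omega_N$. The next section shows that this loss is unavoidable in the minimax sense.

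## 3. Optimality of the scheme in smoothness classes

Fix $\beta,a,C_X>0$ and put $\alpha=da$. The uncontaminated density ranges over
$$\mathcal F_X=\Big\{f\text{ density}:\int|\tilde f(\omega)|^2(1+|\omega|)^{2\beta}d\omega\le C_X\Big\}.$$
The rates are expressed through
$$\alpha_q=\alpha\Big(1+\frac1{2d}\cdot\frac{1-q}{1+q}\Big),\qquad\text{so that}\qquad\gamma_N^{-1/a}=N^{1/(2\alpha_q)}.$$
Throughout this section $A$ is sufficiently large in terms of $a,d,q$. The assertions hold for all $n\ge1$ and all sufficiently large $N$, with positive constants $c,C$ independent of both. We use the bandwidth $h=n^{1/(2\beta+2\alpha+1)}$, which does not depend on $N$.

### 3.1. The additional difficulty of partial deconvolution

We begin with the counterpart of Neumann's general class, in which the characteristic function is bounded only from below:
$$\widetilde{\mathcal F}_\eta=\{f\in\mathcal T_q:\ |\tilde f(\omega)|\ge A^{-1}(1+|\omega|)^{-a}\text{ for all }\omega\}.$$

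**Theorem 3.1.** *Assume (2.1). Then*
$$cN^{-((\beta/\alpha_q)\wedge1)}\le\inf_{\bar f}\sup_{f_X\in\mathcal F_X,\,f_\eta\in\widetilde{\mathcal F}_\eta}E\|\bar f-f_Z\|^2\le C\big(N^{-((\beta/\alpha_q)\wedge1)}+n^{-2\beta/(2\beta+2\alpha+1)}\big),$$
*and the upper bound holds for the estimator (2.2).*

This answers the question of the introduction.

**Corollary 3.1.** *Let $\beta<\alpha_q$ and $n\ge N^{(2\beta+2\alpha+1)/(2\alpha)}$. Over $\mathcal F_X\times\widetilde{\mathcal F}_\eta$, the minimax risk for $f_X$ is $O(N^{-((\beta/\alpha)\wedge1)})$. For every $1\le r<d$, the minimax risk for $f_Z$ has the larger order $N^{-\beta/\alpha_q}$.*

For example, take $q=0$, $\beta=2$, $d=2$ and $a=2$, so that the class contains the sum of two Laplace variables. Removing the whole error costs $O(N^{-1/2})$, and removing half of it costs $N^{-2/5}$.

### 3.2. Rates of convergence under regular decay

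Now let
$$\mathcal F_\eta=\{f\in\widetilde{\mathcal F}_\eta:\ |\tilde f(\omega)|\le A(1+|\omega|)^{-a}\text{ for all }\omega\}.$$
The components left in the data then raise the smoothness of the target to $s=\beta+ra$.

**Theorem 3.2.** *Assume (2.1). Then*
$$\inf_{\bar f}\sup_{f_X\in\mathcal F_X,\,f_\eta\in\mathcal F_\eta}E\|\bar f-f_Z\|^2\asymp n^{-2s/(2\beta+2\alpha+1)}+N^{-((s/\alpha_q)\wedge1)},$$
*and the estimator (2.2) attains this rate.*

The same arguments apply to a single component.

**Corollary 3.2.** *If $a>1/2$, the minimax squared $L_2$-risk for estimating $f_\eta\in\mathcal F_\eta$ from $\varepsilon_1^*,\dots,\varepsilon_N^*$ has order $N^{-(2a-1)/(2\alpha_q)}$.*

Under a bound on the second moment, Duval and Kappus (2017, Proposition 1) attain $(\log N/N)^{(2a-1)/(2\alpha)}$. Thus their exponent cannot be attained without some tail condition.

*Remark 1.* For $n=N$ the first term of (1.1) always dominates, so ignorance of the error law does not affect the rate of full deconvolution. In Theorem 3.2 with $q=0$ and $n=N$, the second term has the larger order exactly when $a>2\beta+1$.

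*Remark 2.* The polynomial loss is a worst-case effect of very heavy tails. A density with $E\log(e+|\eta|)\le A$ lies in $\mathcal T_q$ for all $q<1$, and $\alpha_q\to\alpha$ as $q\to1$. A bounded logarithmic moment therefore reduces the loss to a factor $N^{o(1)}$ at most.

*Remark 3.* The hypotheses that produce the terms $N^{-\beta/\alpha_q}$ and $N^{-s/\alpha_q}$ all have the same $f_X$ and the same $f_Y$. These lower bounds remain valid if both densities are revealed to the statistician.

## 4. Proofs

For an interval $J$ write $\|g\|_J^2=|J|^{-1}\int_J|g|^2$. The first lemma says that the local energy of a Fourier transform can change appreciably at only a few scales.

**Lemma 4.1.** *Let $g$ be the Fourier transform of a complex measure of total variation at most $t$, and let $\ell>0$. There are numbers $D_j\ge0$, $j\ge0$, such that*
$$\sum_j\min(D_j,\lambda)^2\le Ct\lambda\quad\text{for all }\lambda>0,$$
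*with $C$ absolute, and*
$$\big|\,\|z+g\|_J-\|z+g\|_{J'}\big|\le D_j$$
*for all complex $|z|\le1$ and all intersecting closed intervals $J,J'$ of length $2^{-j}\ell$.*

*Proof.* By dilation we may take $\ell=1$. Write $g=\tilde\nu_0$, $\nu=\nu_0+z\delta_0$ and $\mu=|\nu_0|+\delta_0$. Then $|\nu|\le\mu$, and $\mu$ does not depend on $z$.

**(i) Counting the active scales.** For a countable family $x$ of nonnegative numbers put
$$[x]^2=\sup_{\lambda>0}\lambda^{-1}\sum_i\min(x_i,\lambda)^2.$$
The functional $[\cdot]$ is countably subadditive, and $[ux]=u^{1/2}[x]$ for $u>0$.

We use the usual dyadic lattice and the shifted lattice $\{2^j([0,1)+k+(-1)^j/3)\}$. By the standard one-third trick, each interval of length $2^j$ lies in a lattice interval of length $2^{j+2}$. For a lattice interval $Q$, let $m(Q)$ be the smaller of the $\mu$-masses of its halves, and let
$$\sigma(Q)=|Q|^{-1}\inf_{x_0}\int_Q|x-x_0|\,\mu(dx).$$

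Take $k\ge1$ intervals of one lattice with $m(Q)>\lambda$. At least $k+1$ of their $2k$ halves contain none of the $k$ intervals, since a binary forest with $k$ branchings has at least $k+1$ leaves. These halves are disjoint, and at most one contains the origin. Hence $k\le t/\lambda$. Counting both lattices,
$$\sum_Q\min(m(Q),\lambda)^2=\int_0^\lambda2u\,\#\{Q:m(Q)>u\}\,du\le4t\lambda.$$

Let $Q_0=Q$, and let $Q_{i+1}$ be the heavier half of $Q_i$. Choosing $x_0$ as the limit point gives $\sigma(Q)\le\sum_i2^{-i}m(Q_i)$. Each map $Q\mapsto Q_i$ is injective, so $[\sigma]\le\sum_i2^{-i/2}[m]\le C\sqrt t$. Put
$$\Delta_j^2=\sum_{|Q|=2^{j+2}}\sigma(Q)^2,\qquad\bar\Delta_j=\sum_{k\ge0}2^{-k/2}\Delta_{j+k}.$$
Then $[\Delta]\le[\sigma]$ and $[\bar\Delta]\le\sum_k2^{-k/4}[\Delta]\le C\sqrt t$. We show that $D_j=C\bar\Delta_j$ will do.

**(ii) Smoothed energies.** Let $w$ be smooth, positive on $(0,1)$ and zero elsewhere, with $\int w^2=1$. Its autocorrelation $G$ is smooth, even, positive on $(-1,1)$ and zero elsewhere, and $G(0)=1$. Define
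$$V_j(\omega,\xi)=\int w(2^{-j}x-\xi)e^{i\omega x}\nu(dx),$$
$$e_j(\omega)^2=\int|V_j(\omega,\xi)|^2d\xi=\iint G(2^{-j}(x-y))e^{i\omega(x-y)}\nu(dx)\bar\nu(dy).$$
The $e_j$ are uniformly bounded, and $e_j\to|z+g|$ as $j\to\infty$.

Multiplication by $e^{-i\omega x_0}$ does not change $|V_j|$. Therefore $|V_j(\cdot,\xi)|$ is Lipschitz with constant $C2^j\sigma(Q)$, where $Q\supset2^j(\xi,\xi+1)$ is a lattice interval of length $2^{j+2}$. Each $Q$ serves a set of $\xi$ of measure at most 4. It follows that
$$|e_j(\omega)-e_j(\omega')|\le C2^j\Delta_j|\omega-\omega'|.\tag{4.1}$$

**(iii) Removing the smoothing.** The function $\tau(u)=(G(2u)-G(4u))/(iuG(u))$, extended by zero outside $[-1/2,1/2]$, is smooth and vanishes at the origin. Hence $\tau(u)=\int\check\tau(v)e^{iuv}dv$ for a Schwartz function $\check\tau$ with integral zero. Put
$$P_j(\omega)=\int\check\tau(v)\,e_j(\omega+2^{-j}v)^2\,dv.$$
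The double integral formula gives $2^{-j}P_j'=e_{j-1}^2-e_{j-2}^2$. Subtracting $e_j(\omega)^2$ under the integral and using (4.1), we get $|P_j|\le C(\Delta_je_j+\Delta_j^2)$.

Fix $J$ of length $2^{-j}$, and put $y_k=\|e_{j+k}\|_J$ and $y^*=\sup_{k\ge0}y_k$. Applying (4.1) on subintervals of length $2^{-j-k}$ gives $\sup_Je_{j+k}\le2^{k/2}y^*+C\Delta_{j+k}$. For $k\ge2$ we obtain
$$|y_{k-1}^2-y_{k-2}^2|\le2^{1-k}\sup_J|P_{j+k}|\le C\big(2^{-k/2}\Delta_{j+k}\,y^*+2^{-k}\Delta_{j+k}^2\big).$$
Summation shows that $y^{*2}-y_k^2\le C(\bar\Delta_jy^*+\bar\Delta_j^2)$ for every $k$. This implies $y^*-y_k\le C\bar\Delta_j$: the claim is trivial if $y^*\le\bar\Delta_j$, and otherwise we divide by $y^*$. Since $y_k\to\|z+g\|_J$, another use of (4.1) gives
$$\big|\,\|z+g\|_J-e_j(\omega)\big|\le C\bar\Delta_j\qquad(\omega\in J).$$
Apply this to $J$ and $J'$ at a common point. □

The second lemma is the intermediate value theorem.

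**Lemma 4.2.** *Let $g_1,g_2$ be Fourier transforms of complex measures of total variation at most 1, and of variation at most $t$ outside $[-R,R]$. Put*
$$W=|g_1|^2+|g_2|^2,\qquad v=(|g_1|^2-|g_2|^2)/W.$$
*Suppose that $W\ge\gamma^2$ on a compact interval $J_0$, where $0<\gamma\le1$, and that $\int_{J_0}vW=0$. Then, with $C$ absolute,*
$$|J_0|\le C(1+R|J_0|)\gamma^{-3}e^{Ct/\gamma}\,\big|\{\omega\in J_0:|v(\omega)|<1/3\}\big|.$$

*Proof.* Write $W(J)=\int_JW$ and $v(J)=\int_JvW/W(J)$. Then $v(J)$ is the $W$-weighted mean of its values on the two halves $J',J''$ of $J$. Sliding a window from one half to the other, as in the universal chord theorem, we find $J^*\subset J$ with
$$|J^*|=|J|/2,\qquad v(J^*)=v(J).$$
Repeating this step, we may assume $R|J_0|\le\gamma$, at the price of a factor $1+2R|J_0|/\gamma$.

The part of $g_i$ that comes from $[-R,R]$ is bounded by 1 and is $R$-Lipschitz. Replace it by its value at a common point of two intervals, and apply Lemma 4.1 to the remaining part. We obtain numbers $x_j$ such that the vectors $(\|g_1\|_J,\|g_2\|_J)$ of two intersecting intervals of length $2^{-j}|J_0|$ differ by at most $\gamma x_j$, and
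$$\sum_j\min(x_j,u)^2\le C(1+t/\gamma)\,u\qquad(u\ge1).\tag{4.2}$$
For $J\subset J_0$ this vector has length at least $\gamma$, and $v(J)$ is the cosine of twice its polar angle. Consequently $|v(J')-v(J'')|\le\pi x_j$ for halves of length $2^{-j}|J_0|$.

Let $\rho=1/3$ and $\Phi(u)=(\rho^2-u^2)_+^2$. Starting from $\mathcal J_0=\{J_0\}$, we construct families $\mathcal J_j$ of nonoverlapping intervals of length $2^{-j}|J_0|$ and follow the quantity
$$\Pi_j=\sum_{J\in\mathcal J_j}W(J)\Phi(v(J)).$$

If $x_j\le1/100$, replace each $J\in\mathcal J_{j-1}$ by both of its halves. The value of $v$ moves by at most $\pi x_j\le\rho/10$, with weighted mean zero. When $|v(J)|\ge0.7\rho$, the contribution of $J$ does not decrease, because $\Phi$ is convex on each half-line $\pm u\ge\rho/\sqrt3$. Otherwise $\Phi(v(J))\ge\rho^4/4$, and we use Taylor's formula with $\Phi''\ge-4\rho^2$. Together these give
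$$\Pi_j\ge(1-720x_j^2)\,\Pi_{j-1}.$$

If $x_j>1/100$, replace each $J$ by $J^*$. Since $J^*$ meets both halves, $W(J)\le2(1+x_j)^2W(J^*)$. Hence
$$\Pi_j\ge\tfrac12(1+x_j)^{-2}\,\Pi_{j-1}.$$

By (4.2), the sum of $x_j^2$ over the steps of the first kind is at most $C(1+t/\gamma)$. Also $\#\{j:x_j>u\}\le C(1+t/\gamma)/u$ for $u\ge1/100$, so the sum of $\log(2(1+x_j)^2)$ over the other steps obeys the same bound. Thus, for all $j$,
$$\Pi_j\ge e^{-C(1+t/\gamma)}\,\Phi(0)\,\gamma^2|J_0|.$$
On the other hand, $v$ is uniformly continuous on $J_0$ and $W\le2$, so
$$\limsup_j\Pi_j\le\int_{J_0}\Phi(v)W\le2\Phi(0)\,|J_0\cap\{|v|<\rho\}|.\qquad\square$$

*Proof of Theorem 2.1.* Distinct $d$-th roots of unity are at least $4/d$ apart, and the principal root satisfies
$$|u^{1/d}-1|\le1-2^{-1/d}<0.7/d\qquad(|u-1|\le1/2).\tag{4.3}$$
So, on $I\setminus B$, the ratio $z=\psi/\varphi$ is within $0.7/d$ of one root of unity and at least $3.3/d$ from the others. For each root $\zeta$ put $E_\zeta=\{\omega\in I:|z-\zeta|<2/d\}$. These sets are disjoint and cover $I\setminus B$.

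**(i) Each branch is almost absent or almost universal.** We use Lemma 4.2 with $g_1=(\psi-\zeta\varphi)/2$, $g_2=\varphi/d$ and $\gamma/d$ in place of $\gamma$. On $I$ we have $\{v<0\}=E_\zeta$ and
$$\{|v|<1/3\}=\{\sqrt2/d<|z-\zeta|<2\sqrt2/d\}\subset B.$$
Suppose that $\int_IvW\le0$. Every point with $v>0$ lies in an interval $J\subset I$ with $\int_JvW=0$, as one sees by enlarging a small interval continuously to $I$. By Vitali's covering lemma, a disjoint family of such intervals has total length at least $|\{v>0\}|/5$. Lemma 4.2 applied to each of them gives $|\{v>0\}|\le\theta$, where
$$\theta=C(1+R\Omega)\gamma^{-3}e^{Ct/\gamma}|B|\ge|B|.$$
If $\int_IvW\ge0$, the same argument gives $|\{v<0\}|\le\theta$. For each $\zeta$, therefore, $|E_\zeta|\le\theta$ or $|I\setminus E_\zeta|\le2\theta$.

**(ii) Identification of the branch.** If $\theta\ge\gamma^2\Omega/(10d)$, the theorem follows from $|S|\le2\Omega$. Otherwise the sets $E_\zeta$ cannot all have measure at most $\theta$, so $|I\setminus E_\zeta|\le2\theta$ for some $\zeta$. Since $E_{\bar\zeta}=-E_\zeta$, disjointness forces this $\zeta$ to be real.

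If $\zeta=-1$, then $\operatorname{Re}(\psi\bar\varphi)\le-\gamma^2/2$ on $E_{-1}\setminus B$, and
$$\int_I(1-|\omega|/\Omega)\operatorname{Re}(\psi\bar\varphi)\,d\omega\le-\tfrac12\gamma^2(\Omega-3\theta)+3\theta<0.$$
This is impossible, because $\psi\bar\varphi$ is a characteristic function and the Fejér kernel is nonnegative. Hence $\zeta=1$, and $S\subset(I\setminus E_1)\cup B$ has measure at most $3\theta$. □

*Proof of Theorem 2.2.*

**(i) The empirical characteristic function.** We claim that, with probability at least $1-C/N$,
$$\|\hat\varphi_\varepsilon-\varphi_\varepsilon\|_{L_p[-T,T]}\le C(p^{1-q}/N)^{1/2}=C\gamma_N^d.\tag{4.4}$$
We use the moment form of Bernstein's inequality. If $U$ is the centred mean of $N$ i.i.d. variables of modulus at most 1 and second moment at most $v$, then $(E|U|^u)^{1/u}\le C(\sqrt{vu/N}+u/N)$ for $u\ge1$.

Put $L_j=2^{-j}p$, and let $k$ be the largest index with $L_k\ge\log^2N$. Cut the line at $|x|=de^{L_0},\dots,de^{L_{k-1}}$ into shells $H_0,\dots,H_k$, numbered from the outside. Then $\hat\varphi_\varepsilon-\varphi_\varepsilon=\sum_jU_j$, where $U_j(\omega)$ is the centred empirical mean of $e^{i\omega\varepsilon^*}\mathbf 1(\varepsilon^*\in H_j)$. For $j<k$ we have $P(\varepsilon^*\in H_j)\le dAL_j^{-q}$. Since $p^{1+q}\le N$, it follows that $(E|U_j(\omega)|^{L_j})^{1/L_j}\le C\sigma_j$, where
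$$\sigma_j^2=L_j^{1-q}/N\quad(j<k),\qquad\sigma_k^2=L_k/N.$$

For $j=0$, Fubini's theorem and Markov's inequality give $\|U_0\|_{L_p[-T,T]}\le C\sigma_0$ outside an event of probability $e^{-p}$. Here we used that $(2T)^{1/p}$ is bounded.

For $j\ge1$, $U_j$ is Lipschitz with constant $2de^{2L_j}$. A grid of at most $e^{4L_j}$ points therefore determines it on $[-T,T]$ to within $1/N$. By Markov's inequality and a union bound, $\sup_{[-T,T]}|U_j|\le C\sigma_j$ outside an event of probability $e^{-L_j}$. As $q<1$, we have $\sum_j\sigma_j\le C\sigma_0$, and (4.4) follows.

**(ii) The pilot.** On the event (4.4), the definition of $\check\varphi$ gives $\|\check\varphi^d-\varphi^d\|_{L_p[-T,T]}\le C_1\gamma_N^d$. Apply Theorem 2.1 with
$$\psi=\check\varphi,\quad\Omega=\Omega_N,\quad\gamma=K\gamma_N,\quad R=e^p,\quad t=Ap^{-q}.$$
Chebyshev's inequality gives $|B|\le(2C_1/K^d)^p$. For $K\ge1$ we have $t/\gamma\le Ap$, so $|S|\le e^{C_2p}|B|$ with $C_2$ independent of $K$. Fix $K$ so large that $|S|\le e^{-p}$.

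Let $S^*=\{\omega\in\mathbb R:|\check\varphi-\varphi|>|\varphi|/d\}$. For every square integrable $g$ with $|g|\le1$, we conclude that
$$E\int_{S^*}|g|^2\le\int_{|\omega|>\Omega_N}|g|^2+\frac CN\Big(1+\int|g|^2\Big).\tag{4.5}$$

**(iii) The risk.** Put $U=\hat\varphi_\varepsilon/\varphi_\varepsilon$. By (4.3) and the spacing of the roots of unity,
$$\hat\varphi_\eta=\varphi\,U^{1/d}\qquad\text{if }|U-1|\le1/2\text{ and }\omega\notin S^*.\tag{4.6}$$
Define $\Gamma_0=1/U$ and $\Gamma=(\varphi/\hat\varphi_\eta)^{d-r}$ when $|\hat\varphi_\varepsilon|\ge N^{-1/2}$, and $\Gamma_0=\Gamma=0$ otherwise. Lemma 2.1 of Neumann (1997) states that, with an absolute constant,
$$E|\Gamma_0-1|^2\le C\min\{N^{-1}|\varphi_\varepsilon|^{-2},1\}.$$
Moreover,
$$|\Gamma-1|\le C|\Gamma_0-1|+3\cdot\mathbf 1(\omega\in S^*).$$
This follows from $|\Gamma|\le\max(1,|\Gamma_0|)$ if $|\Gamma_0-1|>1/3$ or $\omega\in S^*$, and from (4.6) in the remaining case. In particular $E|\Gamma|^2\le C$.

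On $[-h,h]$, the Fourier transform of $\hat f_Z-f_Z$ is
$$(\hat\varphi_Y-\varphi_Y)\,\varphi^{r-d}\,\Gamma+\varphi_Z(\Gamma-1).$$
Parseval's identity, the independence of the samples and (4.5) with $g=\varphi_Z$ give the assertion. The term $N^{-1}\int|\varphi_Z|^2$ is absorbed by the third term of the stated bound. □

*Proof of Theorems 3.1 and 3.2.*

**(i) Upper bounds.** In both classes $\Omega_N\ge cN^{1/(2\alpha_q)}$. Also $\int|\varphi_Z|^2(1+|\omega|)^{2s'}\le C$, with $s'=\beta$ in $\widetilde{\mathcal F}_\eta$ and $s'=s$ in $\mathcal F_\eta$. Theorem 2.2 bounds the risk by a multiple of
$$h^{-2s'}+N^{-s'/\alpha_q}+n^{-1}h^{2(d-r)a+1}+N^{-((s'/\alpha)\wedge1)}.$$
The third term equals $h^{-2s}$, and $\alpha<\alpha_q$. Both upper bounds follow.

**(ii) Construction of $f_{\eta,k}$.** Let $F(x)=2(x-\sin x)/(\pi x^3)$. This is a density with $F(x)\asymp(1+x^2)^{-1}$ and $\tilde F(\omega)=(1-|\omega|)_+^2$. Put $F_b(x)=bF(bx)$. Let $f_*$ be the symmetrized gamma density with characteristic function $\varphi_*(\omega)=(1+\omega^2)^{-a/2}$. For a small constant $c_1$, set
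$$\gamma=c_1\gamma_N,\quad\Omega=\gamma^{-1/a},\quad m=\lceil p\rceil,\quad\delta=2^{-m}\Omega,\quad t=p^{-q}/4.$$
For large $N$ we have $\delta\le1$ and $\Omega\ge2$. Take $\kappa=1/4$ for Theorem 3.1 and $\kappa=0$ for Theorem 3.2, and define
$$f_{\eta,0}(x)=\lambda f_*(x)+tF_\delta(x)+C_0\gamma\sum_{j=0}^mF_{2^j\delta}(x)+\kappa F(x)(1+\cos3\Omega x).$$
Here $C_0$ is chosen below, independently of $c_1$, and $\lambda$ makes the total mass one. For small $c_1$ we have $C_0\gamma(m+1)\le t$, so $\lambda\ge1/4$. The characteristic function $\varphi_0$ of $f_{\eta,0}$ satisfies $\varphi_0\ge\varphi_*/4$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $1\le k\le2^m$ put $u_k=\Omega+(k-1)\delta$, and let $\chi_k$ be the odd function with
$$\chi_k(\omega)=\chi\Big(\frac{\omega-u_k}\delta\Big)-\chi\Big(\frac{\omega-u_k-3\Omega}\delta\Big)\qquad(\omega\ge0).$$
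It equals 1 on $[2\Omega,4\Omega]$ and vanishes unless $\Omega\le|\omega|\le5\Omega$. Define $\varphi_k=\varphi_0e^{2\pi i\chi_k/d}$.

The inverse transform $f_{\eta,k}$ of $\varphi_k$ arises from $f_{\eta,0}$ by replacing $\cos3\Omega x$ with $\cos(3\Omega x-2\pi/d)$ and adding the real function $g_k$ with $\tilde g_k=\lambda\varphi_*(e^{2\pi i\chi_k/d}-1)$. The $L_1$-norms of $\tilde g_k$, $\tilde g_k'$ and $\tilde g_k''$ are at most $C\gamma\Omega$, $C\gamma$ and $C\gamma/\delta$. Hence, for a suitable $C_0$,
$$|g_k(x)|\le C\gamma\min\{\Omega,\ |x|^{-1},\ \delta^{-1}x^{-2}\}\le C_0\gamma\sum_{j=0}^mF_{2^j\delta}(x).$$
For the last step keep only the term for which $2^j\delta$ is closest to $1/|x|$. Thus $0\le f_{\eta,k}\le2f_{\eta,0}+F$, and $f_{\eta,k}$ is a density.

Under each of these densities,
$$P(|\eta|>e^L)\le Ce^{-L}+Ct\min(1,2^me^{-L})\le CL^{-q},$$
as one sees by treating $L\le m$ and $L>m$ separately. Since $|\varphi_k|=\varphi_0$, all of them lie in $\widetilde{\mathcal F}_\eta$. For $\kappa=0$ they lie in $\mathcal F_\eta$, because $\varphi_0\le\varphi_*$ for $|\omega|>\Omega$ and
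$$\varphi_0(\omega)\le\varphi_*(\omega)+C_0\Omega^{-a}\big(1+\log_2(\Omega/|\omega|)\big)\le C|\omega|^{-a}\qquad(1\le|\omega|\le\Omega).$$

**(iii) Construction of $f_X$.** Under every hypothesis take
$$f_X(x)=F_b(x)(1+\Omega^{-\beta}\cos3\Omega x).$$
Its squared Sobolev norm is at most $Cb$. We fix $b\le1$ so small that this norm and that of $F_b$ are at most $C_X/4$.

On the support of $\varphi_X$, the function $\chi_k$ equals 0 near the origin and $\pm1$ near $\pm3\Omega$. So $f_Y$ is the same for all $k\ge0$, and $f_{Z,k}$ is the same for all $k\ge1$. Since $e^{2\pi ir/d}\ne1$,
$$\|f_{Z,1}-f_{Z,0}\|^2\ge c\,\Omega^{-2\beta}\inf_{|\omega-3\Omega|\le b/2}\varphi_0(\omega)^{2r}\ge\begin{cases}c\,\Omega^{-2\beta},&\kappa=1/4,\\ c\,\Omega^{-2s},&\kappa=0.\end{cases}\tag{4.7}$$

**(iv) Indistinguishability.** The $Y$-sample carries no information on $k$. Put $\rho_k=f_{\varepsilon,k}-f_{\varepsilon,0}$. Then
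$$\tilde\rho_k=(\lambda\varphi_*)^d(e^{2\pi i\chi_k}-1)$$
is supported on four intervals of length $\delta$, and the supports for different $k$ do not overlap. Its derivatives of order $j\le2$ are bounded by $C\gamma^d\delta^{-j}$, so $|\rho_k(x)|\le C\gamma^d\delta/(1+\delta^2x^2)$. Since $\delta\le1$,
$$f_{\varepsilon,0}\ge4^{1-d}\,t\,F_\delta*f_*^{*(d-1)}\ge g_0,\qquad g_0(x)=\frac{c_0t\delta}{1+\delta^2x^2},$$
with a constant $c_0>0$. For large $N$ we have $|\rho_k|\le g_0$.

Regard $f_{\varepsilon,k}$ as the sum of the nonnegative parts $f_{\varepsilon,0}-g_0$ and $g_0+\rho_k$, and reveal from which part each $\varepsilon_j^*$ was drawn. This can only make the problem easier. Let $P_k$ be the law of the enlarged sample, and let $\bar P$ be the average of $P_1,\dots,P_{2^m}$. By Parseval's identity,
$$\int\frac{\rho_k\rho_l}{g_0}=\frac1{2\pi c_0t\delta}\int\big(\tilde\rho_k\overline{\tilde\rho_l}+\delta^2\tilde\rho_k'\overline{\tilde\rho_l'}\big).$$
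This vanishes for $k\ne l$ and is at most $C\gamma^{2d}/t$ for $k=l$. The chi-square divergence of $\bar P$ from $P_0$ is therefore
$$4^{-m}\sum_{k,l}\Big[\Big(1+\int\frac{\rho_k\rho_l}{g_0}\Big)^N-1\Big]\le2^{-m}\exp(CN\gamma^{2d}/t)=2^{-m}\exp(4Cc_1^{2d}p),$$
which is at most 1 for small $c_1$. The total variation distance is then at most $1/2$. Le Cam's method [see Tsybakov (2009, Chapter 2)] and (4.7) give the lower bounds $cN^{-\beta/\alpha_q}$ and $cN^{-s/\alpha_q}$.

For $q=0$ the pair $\varphi_0,\varphi_1$ also proves the sharpness of Theorem 2.1. On $[-5\Omega,5\Omega]$ we have $\varphi_0\ge c\gamma$, $|B|\le4\delta$ and $|S|\ge4\Omega$, so $|S|\ge2^m|B|\ge e^{c/\gamma}|B|$.

**(v) The term $N^{-1}$.** We use two pairs with the same convolution, as Neumann does. Start from $f_\eta=(f_*+F)/2$ and $f_X=F_b$. Each of the densities $f\in\{f_\eta,f_X,f_\varepsilon\}$ satisfies $f*F\le Cf$.

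Fix a real, smooth, odd function $\vartheta\not\equiv0$ supported in $[-b/2,b/2]$. For $|u|\le1$, the inverse transform of $e^{iu\vartheta}-1$ is real, has integral zero, and is bounded by $C|u|F$. So, for small $u$, multiplying $\tilde f$ by $e^{iu\vartheta}$ turns $f$ into a density of the form $f(1+O(u))$.

Take $u=cN^{-1/2}$, and multiply $\varphi$ by $e^{iu\vartheta}$ and $\varphi_X$ by $e^{-idu\vartheta}$. Both pairs lie in $\mathcal F_X\times\mathcal F_\eta$ and have the same $f_Y$. The chi-square divergence between the error densities is $O(1/N)$. The function $\varphi_Z$ is multiplied by $e^{-i(d-r)u\vartheta}$, so the squared distance between the targets is at least $c/N$. Le Cam's method gives the lower bound $c/N$ in both theorems.

**(vi) The term in $n$ in Theorem 3.2.** This is the usual argument for a known error density; compare Fan (1991). Fix $f_\eta=f_*$ and $M=\lceil n^{1/(2\beta+2\alpha+1)}\rceil$. Let $\Psi$ be a Meyer wavelet in the Schwartz class, put $\Psi_k(x)=M^{1/2}\Psi(Mx-k)$, and set
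$$f_X=F_b+c_2M^{-\beta-1/2}\sum_{k=1}^M\theta_k\Psi_k,\qquad\theta\in\{0,1\}^M.$$
The $\Psi_k$ are orthonormal, their frequencies satisfy $|\omega|\asymp M$, and $\sum_k|\Psi_k|\le CM^{1/2}F$. For small $c_2$ we thus have $f_X\in\mathcal F_X$ and $f_Y\ge cF$.

Changing $\theta_k$ changes $f_Y$ by a chi-square divergence of at most
$$CM^{-2\beta-1}\big(\|\tilde\Psi_k\varphi_\varepsilon\|^2+\|(\tilde\Psi_k\varphi_\varepsilon)'\|^2\big)\le CM^{-2\beta-2\alpha-1}\le C/n.$$
The squared distance between two targets is at least $cM^{-2s-1}$ times the Hamming distance of their indices. Assouad's lemma gives the lower bound $cM^{-2s}$. □

*Proof of Corollary 3.1.* Under the condition on $n$, the term in $n$ in Theorem 3.1 is at most $N^{-\beta/\alpha}$. This gives the assertion for $f_Z$. For $r=0$, formula (2.2) is Neumann's estimator of $f_X$, and $\Gamma=\Gamma_0$ in the proof of Theorem 2.2. The set $S^*$ then plays no role, and the risk over $\mathcal F_X\times\widetilde{\mathcal F}_\eta$ is at most a multiple of (1.1). □

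*Proof of Corollary 3.2.* From (4.6) and $|\hat\varphi_\eta|=|\varphi||U|^{1/d}$ we get
$$|\hat\varphi_\eta-\varphi|\le C|\varphi|\big(|U-1|+\mathbf 1(\omega\in S^*)\big).$$
Also $E|U-1|^2\le N^{-1}|\varphi|^{-2d}$. Invert $\hat\varphi_\eta$ on $|\omega|\le N^{1/(2\alpha)}$. By (4.5) with $g=\varphi$, the risk is at most
$$C\big(N^{-(2a-1)/(2\alpha)}+\Omega_N^{1-2a}+N^{-1}\big)\le CN^{-(2a-1)/(2\alpha_q)}.$$
For the lower bound use steps (ii) and (iv) above with $\kappa=0$. On $[2\Omega,4\Omega]$ all $\varphi_k$ with $k\ge1$ coincide, and their squared $L_2$-distance from $\varphi_0$ on this band is at least $c\Omega^{1-2a}$. Le Cam's method, applied to the loss on this band, completes the proof. □
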